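# Stable Controller Composition in the Presence of Task Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMPflow combines subtask controllers into one policy for a robot. Li, Cheng, Boots and Egerstedt proved that this policy converges when the subtasks satisfy control Lyapunov function (CLF) constraints, the task map is an immersion, and the combined inertia is everywhere nonsingular. We allow the last two conditions to fail at singular configurations, without changing the algorithm. We assume locally Lipschitz, possibly time-varying forces, an energy that bounds the configuration and the task velocity, and subtask inertias that are positive definite velocity Hessians near the singular values. For a robot with $d$ degrees of freedom and a real-analytic task map of rank $d$ somewhere, we prove that almost every trajectory exists for all time if and only if the singular values have zero $(d-1)$-dimensional measure. We also prove that two classes of corank-one singularities create no spurious limit points. For generic smooth task maps, with positive definite Hessian inertias everywhere and a smooth potential with countably many critical points, the original conclusion then holds from almost every initial state with $\max\{d+1,\lceil(3d-3)/2\rceil\}$ task coordinates. Generic immersion requires $2d$. Examples show that the Hessian and corank conditions cannot be dropped.

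## I. Introduction

A robot with several objectives usually describes each of them in its own coordinates, such as the position of a hand or the distance to an obstacle. Together these coordinates form the *task map*. At a *singular* configuration the Jacobian of this map has a kernel, so some joint motion is invisible, to first order, to every objective. A controller that works in task coordinates may then demand unbounded joint velocities.

One strategy is to exclude singularities by assumption. Riemannian Motion Policies (RMPs) [2] are combined by RMPflow, whose first stability theorem [3] requires a positive definite combined metric and a nonsingular combined inertia. Li et al. [1] extended that theorem to all subtask controllers that satisfy a CLF constraint, provided that the task map is an immersion and the combined inertia is nonsingular. Later frameworks enlarge the class of controllers but keep a rank condition. Geometric fabrics [4] are pulled back through maps of full rank. Pullback bundle dynamical systems [5], on which [6] builds, require the active tasks to have a Jacobian of full rank.

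A second strategy is to change the controller. One can add a copy of the configuration space as a subtask [3], use damped least squares [7], keep away from singularities with barrier functions [8], or cross them by continuation [9]. These remedies are useful, but their guarantees concern the modified policy. Singularities have also been analyzed for prioritized inverse kinematics at the velocity level [10]. At the acceleration level, pseudoinverse schemes are known to be able to diverge [11].

Mechanics suggests a third approach. Saari [12] showed that gravitational collisions occur only for a null set of initial states, and Aizenman [13] gave a general criterion for a measure-preserving flow to avoid a set. We borrow their idea of bounding the flux into a small neighborhood of the bad set. RMPflow, however, does not preserve volume, and its vector field can be unbounded near a singularity. Moreover, avoiding a set at all finite times does not prevent convergence to it.

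This leads to two questions about the unmodified algorithm:

- For which task maps does RMPflow generate a motion for all time from almost every initial state?
- Can a singularity attract the robot to a configuration at which the subtask forces do not balance?

We work under assumptions (A1)–(A4) below. They are those of [1], with the regularity of the forces made explicit and with nondegeneracy required only away from the singular set. Near the singular values we require the subtask inertias to be positive definite Hessians in the velocity. This requirement is empty for immersions.

For real-analytic task maps that have rank $d$ somewhere, we answer the first question exactly: the singular values must have zero $(d-1)$-dimensional measure (Theorem IV.2). The answer to the second question is no at a singularity of corank one, in two cases. In the first, the task map separates nearby points from the singular point to third order. In the second, the metrics are locally independent of the velocity and the task map collapses no arc through the point. At corank two the answer can be yes, even for a polynomial map with a single singular point (Section V).

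Our main result, Theorem III.6, combines avoidance with this description of the limit points. It contains the stability theorem of [1] as the case of an empty singular set. Corollary IV.3 applies it to generic task maps.

## II. Background

We recall RMPflow and the CLF theorem in a form that does not refer to the RMP-tree.

### A. RMPs and RMPflow

The configuration space is a connected open set $\mathcal C\subset\mathbb R^d$. There are $K$ subtasks, or *leaves*. Leaf $k$ has coordinates $z_k=\psi_k(q)$ in an open subset of a Euclidean space, where $\psi_k$ is smooth. It carries a metric $G_k(z_k,\dot z_k)$, a potential $\Phi_k(z_k)$ and a force $f_k(t,z_k,\dot z_k)$.

We stack the leaves. Thus $z=\psi(q)\in\mathbb R^m$, $J=\partial_q\psi$, $f=(f_k)_k$, $G=\operatorname{diag}(G_k)$ and $\Phi=\sum_k\Phi_k$. Writing $w$ for a task velocity, the energy and the inertia of [1], [3] are

$$V=\tfrac12w^\top Gw+\Phi,\qquad M=\tfrac12\big(G+\partial_w(Gw)\big).\tag{1}$$

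In particular $\partial_wV=w^\top M$. We denote the terms belonging to leaf $k$ by $V_k$ and $M_k$.

Recursive use of the pullback operator gives $M_r=J^\top MJ$ and $f_r=J^\top(f-M\dot J\dot q)$ at the root. RMPflow commands $\ddot q=M_r^\dagger f_r$. Where $M_r$ is nonsingular, this is equivalent to

$$J^\top(M\ddot z-f)=0.\tag{2}$$

Equation (2) has the same form in every coordinate system on $\mathcal C$. We put $\Phi_r=\Phi\circ\psi$ and $V_r(q,v)=V(\psi(q),Jv)$.

### B. CLF Constraints

**(A1)** Each $G_k$ is $C^1$, symmetric and positive definite, $\Phi_k$ is $C^1$, and $M_k$ is locally Lipschitz. The force $f_k$ is continuous, and locally Lipschitz in $(z_k,w_k)$ uniformly in $t\ge0$. For some class $\mathcal K$ function $\alpha_k$,

$$w_k^\top f_k+(\partial_{z_k}V_k)\,w_k\le-\alpha_k(|w_k|).\tag{3}$$

Inequality (3) is the CLF constraint of [1]. Replacing $w_k$ by $\varepsilon w_k$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $f(t,z,0)=-\nabla\Phi(z)$. Hence, on compact sets and uniformly in $t$,

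$$f(t,z,w)=-\nabla\Phi(z)+O(|w|).\tag{4}$$

**Theorem II.1** (Li et al. [1]). *Assume (A1) with time-independent forces. Suppose that $V_r$ is proper and bounded below, $\psi$ is an immersion, and $M_r$ is everywhere nonsingular. Then every trajectory converges to*

$$\mathcal C_\infty^\Phi=\{(q,\dot q):\nabla\Phi_r(q)=0,\ \dot q=0\}.$$

The statement in [1] does not list the Lipschitz condition on the forces, but this is a standing hypothesis of the invariance principle [14] used in its proof. That statement also names the limit set $\{\dot q=0,\ J^\top f=0\}$, which equals $\mathcal C^\Phi_\infty$ by (4).

## III. RMPflow with a Singular Task Map

Let $\Sigma=\{q:\operatorname{rank}J(q)<d\}$ be the *singular set*, and call the points of $\psi(\Sigma)$ *singular values*. If $\Sigma\ne\emptyset$, then $\psi$ is not an immersion, $M_r$ is singular on $\Sigma$, and $V_r$ is not proper. We replace these three hypotheses of Theorem II.1 as follows.

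**(A2)** On each sublevel set of $V_r$, the configuration $q$ stays in a compact subset of $\mathcal C$ and $Jv$ is bounded.

**(A3)** $M_r(q,v)$ is nonsingular for $q\notin\Sigma$.

**(A4)** There are an open set $W\supset\psi(\Sigma)$ in task space and a function $L\in C^3(W\times\mathbb R^m)$ such that $L_w(z,0)=0$ and $M=L_{ww}\succ0$ on $W\times\mathbb R^m$.

Subscripts such as $w$ and $z$ denote partial derivatives, and gradients are columns. If $\Sigma=\emptyset$, we may take $W=\emptyset$.

Assumption (A4) holds for smooth velocity-independent metrics, with $L=\frac12w^\top Gw$. It also holds for the smooth positive definite members of the velocity-dependent family in [3, Theorem 2]. That family consists of the metrics $G=R(z)+\sum_id_i(z,y_i)l_il_i^\top$ with $y_i=l_i(z)^\top w$ and $y_i\partial_{y_i}d_i\ge0$. For these,

$$M=R+\sum_i\big(d_i+\tfrac12y_i\partial_{y_i}d_i\big)l_il_i^\top\succeq G,$$

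and $L$ is obtained by integrating each coefficient twice in $y_i$.

Assumptions (A1)–(A4) are in force throughout Sections III and IV. A *trajectory* is a maximal forward solution of (2) in $(\mathcal C\setminus\Sigma)\times\mathbb R^d$. It is *complete* if it is defined for all $t\ge0$. Thus a complete trajectory never meets $\Sigma$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. An Energy Lemma and a Volume Lemma

The first lemma records what the energy computation of [1] still gives.

**Lemma III.1.** *Along every trajectory, $\dot V_r\le-\sum_k\alpha_k(|\dot z_k|)$. Moreover:*

1. *If the trajectory ends at a finite time $T$, then $q(t)$ has an accumulation point $q^*\in\Sigma$ as $t\uparrow T$, and $z(t)\to\psi(q^*)$.*
2. *If the trajectory is complete, then $\dot z\to0$, and every limit point of $q(t)$ outside $\Sigma$ is a critical point of $\Phi_r$.*

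*Proof.* Multiplying (2) by $\dot q^\top$ gives $\dot z^\top M\ddot z=\dot z^\top f$. Hence $\dot V_r=\dot z^\top f+(\partial_zV)\dot z$, and (3) gives the inequality. By (A2), $q$ stays in a compact set and $\dot z$ is bounded.

On compact subsets of $\mathcal C\setminus\Sigma$ we have $|\dot q|\le C|\dot z|$. A trajectory can therefore end only by accumulating on $\Sigma$. Since $z(t)$ is Lipschitz, the first claim follows.

For a complete trajectory, the kinetic energy $\kappa=V_r-\Phi_r$ is comparable to $|\dot z|^2$. Its derivative is bounded, by the formula for $\dot V_r$. If $\kappa\ge\varepsilon$ at arbitrarily large times, then $\kappa\ge\varepsilon/2$ on infinitely many disjoint intervals of a fixed length. This contradicts $\int_0^\infty\sum_k\alpha_k(|\dot z_k|)\,dt<\infty$. Thus $\dot z\to0$.

Finally, let $q(t_n)\to q^*\notin\Sigma$ with $t_n\to\infty$. Then $(q,\dot q)\to(q^*,0)$ uniformly on $[t_n,t_n+1]$. By (4), $\ddot q\to-M_r(q^*,0)^{-1}\nabla\Phi_r(q^*)$ uniformly on these intervals. The integral of $\ddot q$ over them tends to zero, so $\nabla\Phi_r(q^*)=0$. ∎

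The next lemma shows that the measure $d\mu=\det M_r\,dq\,dv$ contracts at a rate that stays bounded near $\Sigma$. Fix $b>0$ and an open set $W'$ with compact closure in $W$, and put

$$\mathcal O=\{(q,v):q\notin\Sigma,\ \psi(q)\in W',\ |Jv|<b\}.$$

**Lemma III.2.** *There is a constant $\Lambda\ge0$ with the following property. Let $A$ be a Borel set of states at time $t_0$ whose trajectories stay in $\mathcal O$ during $[t_0,t]$, and let $A_t$ be its image at time $t$. Then $\mu(A_t)\ge e^{-\Lambda(t-t_0)}\mu(A)$.*

*Proof.* Put $\ell(q,v)=L(\psi(q),Jv)$. Then $\ell_{vv}=M_r\succ0$, and the chain rule and (2) give

$$\frac{d}{dt}\ell_v-\ell_q=J^\top Q(t,z,\dot z),\qquad Q=f+L_{wz}w-L_z.$$

The Legendre map $(q,v)\mapsto(q,p)=(q,\ell_v)$ is injective by strict convexity. It is a diffeomorphism of $\mathcal O$ onto an open set, and it carries $\mu$ to Lebesgue measure. With $H=p^\top v-\ell$, the dynamics become

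$$\dot q=H_p,\qquad\dot p=-H_q+J^\top Q.$$

The Hamiltonian part has zero divergence.

Let $\Lambda_0$ be a Lipschitz constant of $Q$ in $w$, for $z\in\overline{W'}$, $|w|\le b$ and $t\ge0$. Wherever the derivative of $v\mapsto Q(t,z,Jv)$ exists, it has the form $BJ$ with $\|B\|\le\Lambda_0$. The divergence is therefore, almost everywhere,

$$\operatorname{tr}(J^\top BJM_r^{-1})=\operatorname{tr}(B\,JM_r^{-1}J^\top).$$

The matrix $M^{1/2}JM_r^{-1}J^\top M^{1/2}$ is an orthogonal projection of rank $d$. Hence the divergence is at most $d\Lambda_0\|M^{-1}\|$ in absolute value, which is bounded on $\mathcal O$.

Liouville's formula now gives the claim. For a locally Lipschitz field, one applies it to mollified fields and compact subsets of $A$, and passes to the limit using uniform convergence of the flows. ∎

### B. Avoidance of the Singular Set

Write $\mathcal H^{d-1}$ for Hausdorff measure. We call $\Sigma$ **thin** if

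- up to an $\mathcal H^{d-1}$-null set, it is covered by countably many $C^1$ hypersurfaces, and
- $\mathcal H^{d-1}(\psi(\Sigma))=0$.

A singular set of codimension at least two is thin. So is a hypersurface that $\psi$ maps to a set of lower dimension.

Let $g=J^\top J$, and let $\operatorname{adj}g$ be its adjugate matrix. On $C^1_c(\mathcal C)$ define the seminorm

$$N(h)=\int\big(\nabla h^\top(\operatorname{adj}g)\nabla h\big)^{1/2}dq.$$

**Lemma III.3.** *Let $\Sigma$ be thin, let $\Sigma_0\subset\Sigma$ be compact, and let $\varepsilon>0$. There is a nonnegative $h\in C_c^1(\mathcal C)$ such that $h\ge1$ on $\Sigma_0$, $h=0$ at distance at least $\varepsilon$ from $\Sigma_0$, and $N(h)<\varepsilon$.*

*Proof.* Let $S$ be one of the covering hypersurfaces, with unit normal $n$. The number $n^\top(\operatorname{adj}g)n$ is the determinant of $g$ restricted to $n^\perp$, which is the squared Jacobian of $\psi|_S$. Since $\psi(S\cap\Sigma)$ is $\mathcal H^{d-1}$-null, the area formula [15] shows that this number vanishes at $\mathcal H^{d-1}$-almost every point of $S\cap\Sigma$.

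Consequently $\Sigma_0$ is the union of an $\mathcal H^{d-1}$-null set and countably many compact sets $Z$ of the following kind. Near $Z$ there is a $C^1$ function $s$ with $\nabla s\ne0$, and on $Z$ we have $s=0$ and $\nabla s^\top(\operatorname{adj}g)\nabla s=0$.

Fix such a set $Z$. In a fixed small neighborhood of $Z$, the set $\{|s|\le r\}$ has volume at most $Cr$. Given $\eta>0$, choose a smooth cutoff $0\le\chi\le1$ that equals one near $Z$. Take its support inside this neighborhood, within distance $\varepsilon$ of $Z$, and so small that $\nabla s^\top(\operatorname{adj}g)\nabla s\le\eta^2$ on it. Let $\beta\ge0$ be a fixed bump function, equal to one near zero and supported in $[-1,1]$. Then

$$N\big(\chi\,\beta(s/r)\big)\le C_\chi r+C\eta,$$

where $C$ does not depend on $\chi$, $\eta$ or $r$. Choosing first $\eta$ and then $r$ makes this as small as we wish.

Cover the null set by small balls centered in it, with $\sum_ir_i^{d-1}$ as small as we wish. A bump function equal to one on the $i$th ball and supported in its double has seminorm at most $Cr_i^{d-1}$.

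We obtain countably many nonnegative functions whose seminorms sum to less than $\varepsilon$. Each equals one on an open set, and these open sets cover $\Sigma_0$. Let $h$ be the sum over a finite subcover. ∎

**Proposition III.4.** *If $\Sigma$ is thin, then the trajectory from Lebesgue-almost every initial state is complete.*

*Proof.* A thin set is Lebesgue-null, so almost every initial configuration lies outside $\Sigma$. It suffices to consider initial states with $V_r\le E$, for a fixed $E$. By (A2), on this sublevel set $q$ lies in a compact set $\mathcal C_0$, and $|Jv|<b$ for some $b$. Put $\Sigma_0=\Sigma\cap\mathcal C_0$, which we may assume to be nonempty. Choose $W'\supset\psi(\Sigma_0)$ in the definition of $\mathcal O$.

For rational $t_0\ge0$ and rational $\varepsilon_0>0$, let $A$ be the Borel set of states at time $t_0$ such that

- $\operatorname{dist}(q,\Sigma_0)\ge\varepsilon_0$ and $V_r\le E$,
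- the trajectory ends at a time $T\le t_0+1$, and
- it stays in $\mathcal O$ during $[t_0,T)$.

By Lemma III.1, every incomplete trajectory with $V_r\le E$ passes through one of these countably many sets. The flow from time $0$ to time $t_0$ has a locally Lipschitz inverse, and $\mu$ has a positive density on $\mathcal O$. It is therefore enough to prove $\mu(A)=0$.

Take $h$ from Lemma III.3 with $\varepsilon<\varepsilon_0$. A trajectory from $A$ starts where $h=0$ and accumulates where $h\ge1$. Hence $\int_{t_0}^T|\nabla h^\top\dot q|\,dt\ge1$. Integrating over $A$, exchanging the integrals and using Lemma III.2, we get

$$\mu(A)\le e^{\Lambda}\int_{\mathcal O}|\nabla h^\top v|\det M_r\,dv\,dq.$$

On $\mathcal O$ we have $\det M_r\le C\det g$ and $|\nabla h^\top v|\le b(\nabla h^\top g^{-1}\nabla h)^{1/2}$. The ellipsoid $\{v:|Jv|<b\}$ has volume $C(\det g)^{-1/2}$. Since $\operatorname{adj}g=(\det g)g^{-1}$, it follows that $\mu(A)\le CN(h)<C\varepsilon$. Let $\varepsilon\to0$. ∎

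### C. Limit Points on the Singular Set

Near $\Sigma$, a small task velocity does not bound $\dot q$ or $\ddot z$, so the last step of Lemma III.1 fails. We recover its conclusion for the following points.

A point $q^*\in\Sigma$ is **tame** if $\operatorname{rank}J(q^*)=d-1$ and at least one of two conditions holds.

- **(T1)** $|\psi(q)-\psi(q^*)|\ge c|q-q^*|^3$ for all $q$ near $q^*$.
- **(T2)** $G(z,w)$ is independent of $w$ for $z$ near $\psi(q^*)$, and $\psi$ is not constant on any nontrivial arc that contains $q^*$.

Condition (T1) covers cross-caps, folds and cusps, and allows every metric permitted by (A4). Condition (T2) allows the task map to degenerate to any order, including infinite order.

**Proposition III.5.** *If a tame point $q^*$ is a limit point of a complete trajectory, then $\nabla\Phi_r(q^*)=0$.*

*Proof.* Put $z^*=\psi(q^*)$. Let $\Pi$ select $d-1$ task coordinates whose differentials are independent at $q^*$. Complete $u=\Pi(\psi(q)-z^*)$ to a chart $(u,y)$ centered at $q^*$. Then

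$$\Pi\psi_u=I,\qquad\Pi\psi_y=0,\qquad\psi_y(q^*)=0.$$

The last identity holds because the kernel of $J(q^*)$ lies in the kernel of $du$. It remains to prove

$$\psi_u(q^*)^\top\nabla\Phi(z^*)=0.\tag{5}$$

Let $q(t_n)\to q^*$ with $t_n\to\infty$. We work on the *window* $[t_n,t_n+1]$, and all constants are independent of $n$. Let $\delta$ be the maximum of $|\dot z|$ on the window. By Lemma III.1, $\delta\to0$, so $z\to z^*$ uniformly on the windows.

Under either (T1) or (T2), there are $y_-<0<y_+$ arbitrarily close to zero with $\psi(0,y_\pm)\ne z^*$. Also $\psi\ne z^*$ whenever $u\ne0$. Thus $q^*$ lies inside arbitrarily small boxes on whose boundaries $|\psi-z^*|$ is bounded below. For large $n$ the trajectory cannot leave such a box during the window. Hence the maximum $a$ of $|(u,y)|$ on the window also tends to zero.

The coordinate $y$ may still oscillate rapidly. We show that these oscillations give a vanishing impulse in the $u$ directions.

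**Case (T1).**

*Step 1: the energy of the $y$ motion.* Put $P=L_w(z,\dot z)$ and $F=f+L_{wz}\dot z$. By (2) and (4),

$$J^\top\dot P=J^\top F,\qquad F\to-\nabla\Phi(z^*)\ \text{ uniformly on the windows}.\tag{6}$$

Let $p=\psi_u^\top P$, which is $O(\delta)$. By the implicit function theorem, the equation $\psi_u^\top L_w(\psi(q),\psi_u\zeta)=p$ has a $C^2$ solution $\zeta(q,p)=O(|p|)$ near $(q^*,0)$. Set $w_0=\psi_u\zeta$ and $P_0=L_w(z,w_0)$. Then

$$\psi_u^\top(P-P_0)=0.\tag{7}$$

Put $\sigma=|\psi_y\dot y|$. Since $|\dot u|\le\delta$, we have $\sigma=O(\delta)$. Applying $\Pi$ to

$$\dot z-w_0=\psi_u(\dot u-\zeta)+\psi_y\dot y$$

gives $|\dot u-\zeta|\le|\dot z-w_0|$, and therefore $\sigma\le C|\dot z-w_0|$. Conversely, strong convexity and (7) give

$$c|\dot z-w_0|^2\le(P-P_0)^\top(\dot z-w_0)=(P-P_0)^\top\psi_y\dot y\le C|\dot z-w_0|\,\sigma.$$

So $|\dot z-w_0|$ is comparable to $\sigma$, and the Bregman divergence

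$$e=L(z,w_0)-L(z,\dot z)-P^\top(w_0-\dot z)$$

is comparable to $\sigma^2$. Its derivative is

$$\dot e=\big(L_z(z,w_0)-L_z(z,\dot z)\big)^\top\dot z+(P_0-P)^\top\dot w_0+\dot P^\top(\dot z-w_0).$$

The first term is $O(\sigma\delta)$. In the second, (7) removes the contribution of $\psi_u\dot\zeta$, which leaves $O(\sigma\delta(\delta+|\dot y|))$. In the third, $\dot z-w_0$ lies in the range of $J$, so (6) lets us replace $\dot P$ by $F$. That term is $O(\sigma)$. Hence, wherever $e>0$,

$$\Big|\frac{d}{dt}\sqrt e\Big|\le C(1+\delta|\dot y|).\tag{8}$$

The trajectory avoids $\Sigma$, so $\psi_y\ne0$ along it. Thus $e=0$ exactly when $\dot y=0$.

*Step 2: summing the oscillations.* We claim that, over the window,

$$\int\sigma|\dot y|\,dt\le C(a+\delta).\tag{9}$$

If $\dot y$ has no zero in the window, then $y$ is monotone and the integral is $O(\delta a)$. Otherwise, let $I_i$ be the components of $\{\dot y\ne0\}$ in the window. Let $\tau_i$ be the length of $I_i$, and let $\Delta_i\le2a$ be the distance traveled by $y$ during $I_i$. Each $I_i$ has an endpoint at which $e=0$, so (8) gives

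$$\sigma\le C(\tau_i+\delta\Delta_i)\quad\text{on }I_i.\tag{10}$$

By (T1), some component $\varphi$ of $\psi_y$ satisfies $|\partial_y^j\varphi|\ge c$ near $q^*$, with $j=1$ or $j=2$. Let $Y$ be a short interval near zero, and put $r=|Y|/(j+1)$. The $j$th finite difference of $\varphi(u,\cdot)$ with step $r$ is at least $cr^j$ in absolute value. Integrating it over the first subinterval of $Y$ of length $r$ gives

$$\int_Y|\psi_y(u,y)|\,dy\ge c|Y|^3$$

for all small $u$. Apply this with $Y=y(I_i)$ and with $u$ frozen at one of its values on $I_i$. During $I_i$, $u$ changes by at most $\delta\tau_i$. Therefore

$$c\Delta_i^3\le\int_{I_i}\sigma\,dt+C\delta\tau_i\Delta_i\le C(\tau_i^2+\delta\tau_i\Delta_i).$$

So either $\Delta_i^3\le C\tau_i^2$ or $\Delta_i^2\le C\delta\tau_i$. In both cases $\Delta_i^2\le C\tau_i$, since $\tau_i\le1$. Now (10) and $\sum_i\tau_i\le1$ give

$$\int\sigma|\dot y|\,dt\le C\sum_i(\tau_i\Delta_i+\delta\Delta_i^2)\le C(a+\delta).$$

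*Step 3: momentum balance.* Define the $C^2$ function

$$X(u,y,p)=\psi_{uy}^\top L_w\big(\psi,\psi_u\zeta(q,p)\big).$$

Differentiating $p=\psi_u^\top P$, and using (6) and $|P-P_0|\le C\sigma$, we find

$$\dot p=\psi_u^\top F+X(u,y,p)\,\dot y+O(\delta^2+\sigma|\dot y|).$$

For fixed $u$, let $\Theta(u,y,p)$ be the value at $y=0$ of the solution of $dp/dy=X(u,y,p)$ through $(y,p)$. Near the origin, $\Theta$ is $C^1$ and satisfies $\Theta(u,0,p)=p$ and $\Theta_y+\Theta_pX=0$. Along the trajectory,

$$\frac{d}{dt}\Theta=\Theta_p\psi_u^\top F+O(\delta+\sigma|\dot y|).$$

Uniformly on the windows, $\Theta\to0$ and $\Theta_p\to I$. Integrating over the window and using (6) and (9) proves (5).

**Case (T2).**

*Step 1: orthogonal coordinates.* Near $z^*$ we have $M=G(z)$. This matrix is $C^3$, because $L(z,w)-L(z,0)=\frac12w^\top G(z)w$. Consider the vector field with $y$ component $1$ and $u$ component $-(\psi_u^\top G\psi_u)^{-1}\psi_u^\top G\psi_y$. Redefine $u$ so that it is constant along the flow of this field and unchanged on $\{y=0\}$. This is a $C^3$ change of coordinates that preserves the slices $y=\text{const}$. In the new chart, $\psi_u$ still has full rank, $\psi_y(q^*)=0$, and

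$$\psi_u^\top G\psi_y=0.\tag{11}$$

We measure $a$ in the new chart. Put $\nu=G^{1/2}\psi_y$, which is $C^2$, and $\rho=|\nu|$. Along the trajectory, $\rho>0$ and $|\dot u|+\rho|\dot y|\le C\delta$.

Differentiating (11) shows that $\psi_u^\top G\psi_{uy}$ and $\psi_u^\top G\psi_{yy}$ are $O(\rho)$. Substitute

$$\ddot z=\psi_u\ddot u+\psi_y\ddot y+\psi_{uu}(\dot u,\dot u)+2\psi_{uy}\dot u\,\dot y+\psi_{yy}\dot y^2$$

into (2). The $u$ rows give

$$\ddot u=(\psi_u^\top G\psi_u)^{-1}\psi_u^\top f+O(\delta^2+\rho\dot y^2).\tag{12}$$

For the $y$ row, differentiate $\rho^2=\psi_y^\top G\psi_y$ and note that $\partial_y(G\circ\psi)=O(\rho)$. This gives

$$\psi_y^\top G\psi_{uy}\dot u=\rho\,\rho_u^\top\dot u+O(\rho^2\delta),\qquad\psi_y^\top G\psi_{yy}=\rho\rho_y+O(\rho^3).$$

After division by $\rho$, the $y$ row reads $\rho\ddot y+2(\rho_u^\top\dot u)\dot y+\rho_y\dot y^2=O(1)$. Equivalently,

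$$\frac{d}{dt}(\rho\dot y)=-(\rho_u^\top\dot u)\,\dot y+O(1).\tag{13}$$

*Step 2: a virial estimate.* Let $\mathcal I=\int\rho\dot y^2dt$ over the window, which is finite. By (12), $\int|\ddot u|\,dt\le C(1+\mathcal I)$. Integration by parts and (13) give

$$\mathcal I=O(a)+\int y\,(\rho_u^\top\dot u)\,\dot y\,dt.\tag{14}$$

For $\lambda>0$ and $|\eta|\le a$, put

$$\gamma(t,\eta)=\nu(u(t),\eta),\qquad r(t,\eta)=(|\gamma|^2+\lambda^2)^{1/2}.$$

Then $|r_t|\le|\gamma_t|\le C\delta$, and

$$r_{tt}=\frac{|\gamma_t|^2-r_t^2}{r}+\frac{\gamma^\top\gamma_{tt}}{r}\ge-|\gamma_{tt}|.$$

Since $|\gamma_{tt}|\le C(\delta^2+|\ddot u|)$, we obtain, uniformly in $\eta$ and $\lambda$,

$$\int|r_{tt}|\,dt\le\int r_{tt}\,dt+2\int|\gamma_{tt}|\,dt\le C(1+\mathcal I).$$

Now integrate the identity

$$y\,r_t(t,y)\,\dot y=\frac{d}{dt}\int_0^{y(t)}\eta\,r_t(t,\eta)\,d\eta-\int_0^{y(t)}\eta\,r_{tt}(t,\eta)\,d\eta$$

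over the window. The result is at most $Ca^2(1+\mathcal I)$ in absolute value. On a fixed window, $\rho$ has a positive minimum along the trajectory. Hence $r_t(t,y(t))\to\rho_u^\top\dot u$ uniformly as $\lambda\to0$, and (14) yields

$$\mathcal I\le Ca+Ca^2(1+\mathcal I).$$

Since $a\to0$, it follows that $\mathcal I\to0$. Integrating (12) over the window and using (4) proves (5). ∎

### D. Global Stability Properties

We can now state the main result.

**Theorem III.6.** *Assume (A1)–(A4), and suppose that $\Sigma$ is thin.*

1. *From almost every initial state, and from every initial state if $\Sigma=\emptyset$, RMPflow generates a trajectory that exists for all $t\ge0$ and never meets $\Sigma$.*
2. *Along every such trajectory $\dot z\to0$, and each limit point of $q(t)$ is a critical point of $\Phi_r$ or a singular point that is not tame.*
3. *If all singular points are tame, then along every such trajectory $q(t)$ converges to the set $\{\nabla\Phi_r=0\}$. If, in addition, no critical point of $\Phi_r$ is singular, then $(q,\dot q)$ converges to $\mathcal C^\Phi_\infty$.*

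*Proof.* Part 1 follows from Proposition III.4 and Lemma III.1. Part 2 follows from Lemma III.1 and Proposition III.5. Since $q(t)$ stays in a compact set, it converges to its set of limit points, which gives the first claim of part 3. If this compact set is disjoint from $\Sigma$, then $|\dot q|\le C|\dot z|$ for large $t$, so $\dot q\to0$. ∎

For $\Sigma=\emptyset$, this is Theorem II.1 extended to time-varying forces.

## IV. Analytic and Generic Task Maps

We show that thinness is the exact condition for analytic task maps. We then count the task coordinates that a generic map needs.

### A. A Necessary and Sufficient Condition

The obstruction is a fold, such as the one reached by an outstretched arm, or a higher-order analogue. The change of variable in the next proof is familiar from the treatment of manipulator singularities; compare [16].

**Lemma IV.1.** *Suppose that, in a smooth chart $(u,y)$ around the origin,*

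$$\psi(u,y)=\psi(u,0)+y^j\,b(u,y),\qquad j\ge2,\tag{15}$$

*where $b$ is smooth and the matrix $[\psi_u,\ b]$ has rank $d$ at the origin. Then $|\dot q|\to\infty$ in finite time from a nonempty open set of initial states.*

*Proof.* On $y>0$, use the coordinates $x=(u,s)$ with $s=y^j$, and write $z=\Psi(x)$. The columns

$$\Psi_u=\psi_u(u,0)+y^jb_u,\qquad\Psi_s=b+(y/j)\,b_y$$

are smooth functions of $(u,y)$ and are uniformly independent near the origin. Hence the second derivatives of $\Psi$ are $O(s^{1/j-1})$. The origin is singular, so (A4) applies near its image. By (2),

$$|\ddot x|\le Cs^{1/j-1}$$

for small $x$ and $|\dot x|\le2$.

Let $e_s$ be the last coordinate vector. Start with $u(0)$ small, $s(0)=s_0>0$ small, and $|\dot x(0)+e_s|<1/4$. As long as $|\dot x+e_s|\le1/2$, we have $\dot s\le-1/2$, and so

$$\int|\ddot x|\,dt\le2C\int_0^{s_0}s^{1/j-1}ds=2Cj\,s_0^{1/j}<\tfrac14.$$

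The velocity bound therefore persists, and $x$ moves by at most $3s_0$. Thus $s$ reaches zero by time $2s_0$, and $|\dot y|=|\dot s|/(jy^{j-1})\to\infty$. ∎

**Theorem IV.2.** *Assume (A1)–(A4). Let $\psi$ be real-analytic and of rank $d$ at some point. Then almost every trajectory is complete if and only if*

$$\mathcal H^{d-1}(\psi(\Sigma))=0.$$

*If this condition holds, then $\Sigma$ is thin and Theorem III.6 applies. If it fails, the joint velocity diverges in finite time from a nonempty open set of initial states.*

*Proof.* The analytic function $D=\det(J^\top J)$ is not identically zero, so it vanishes to finite order at each point of $\Sigma$. Hence $\Sigma$ is covered by the countably many analytic hypersurfaces $\{\partial^\beta D=0,\ \nabla\partial^\beta D\ne0\}$, where $\beta$ runs over all multi-indices. If $\mathcal H^{d-1}(\psi(\Sigma))=0$, then $\Sigma$ is thin and Proposition III.4 applies.

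Otherwise, some connected component $S$ of one of these hypersurfaces has $\mathcal H^{d-1}(\psi(S\cap\Sigma))>0$. Then $D$ vanishes on a subset of $S$ of positive measure, so $S\subset\Sigma$ by analyticity. By the area formula, $\psi|_S$ has rank $d-1$ at some point.

Near that point, choose $d-1$ task coordinates $u=\Pi\psi$ that form a chart of $S$, and an analytic defining function $y$ of $S$. In the chart $(u,y)$ we have $\Pi\psi_u=I$ and $\Pi\psi_y=0$. Since $S\subset\Sigma$, it follows that $\psi_y(u,0)=0$.

The set $\Sigma$ has empty interior, so $\psi_y$ is not identically zero. Let $j\ge2$ be the least order for which $\partial_y^j\psi(\cdot,0)$ is not identically zero, and move the origin to a point of $S$ where this derivative is nonzero. Then (15) holds with $b(0,0)\ne0$ and $\Pi b=0$. So $[\psi_u,\ b]$ has rank $d$, and Lemma IV.1 applies. ∎

The criterion depends only on the task map. Within (A1)–(A4), no choice of subtask controllers changes the outcome.

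### B. The Number of Task Coordinates

Immersions are generic among smooth maps into $\mathbb R^m$ when $m\ge2d$ [17]. They are not generic when $d\le m<2d$, because the singular point of

$$(u,y)\mapsto(u,\ y^2,\ u_1y,\dots,u_{m-d}\,y)\tag{16}$$

persists under small perturbations. Thus Theorem II.1 needs $2d$ task coordinates to cover generic task maps.

**Corollary IV.3.** *Fix leaves on $\mathbb R^m$ that satisfy (A1), and (A4) with $W=\mathbb R^m$. Suppose that $\Phi$ is smooth and has at most countably many critical points, and let $m\ge d+1$. There is a residual set of maps $\psi\in C^\infty(\mathcal C,\mathbb R^m)$, in the Whitney topology, for which the following hold whenever (A2) does.*

1. *Almost every trajectory is complete and satisfies $\dot z\to0$. Its limit configurations are critical points of $\Phi_r$ or lie in a fixed finite union of submanifolds of codimension at least $2(m-d+2)$.*
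2. *If also $2m\ge3d-3$, then almost every trajectory converges to $\mathcal C^\Phi_\infty$.*

*Proof.* Assumption (A3) holds because $M\succ0$. We use Thom's transversality theorem [17]: given countably many submanifolds of jet spaces, the maps whose jets are transverse to all of them form a residual set. For such a map, the preimage of each submanifold is a submanifold of the same codimension, and is empty if that codimension exceeds $d$.

Put $n=m-d+1\ge2$. The $1$-jets of rank $d-i$ have codimension $i(m-d+i)$. Generically, therefore, $\Sigma$ is a finite union of submanifolds of codimension at least two, and is thin. The points with $i\ge2$ have codimension at least $2n+2$.

On the open set of jets where a given minor of $J$ of size $d-1$ is nonzero, use the corresponding task coordinates as $u$ and the remaining configuration coordinate as $y$. Then $\psi=(u,\chi(u,y))$ with $\chi\in\mathbb R^n$, and the derivatives of $\chi$ form part of a coordinate system on the jet space. At a singular point, taken as the origin, $|\psi(u,y)-\psi(0,0)|$ is comparable to $|u|+|\chi(0,y)-\chi(0,0)|$. So (T1) fails only if

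$$\chi_y=\chi_{yy}=\chi_{yyy}=0.$$

This condition has codimension $3n\ge2n+2$. Since $2n+2=2(m-d+2)$, part 1 follows from Theorem III.6.

If $2m\ge3d-3$, then $2n+2>d$, so generically all singular points are tame. It remains to exclude singular critical points. The jets with $\nabla\Phi(z)=0$ form countably many submanifolds of codimension $m>d$. Where $\nabla\Phi(z)\ne0$, criticality says that $J$ maps into the hyperplane $\nabla\Phi(z)^\perp$. Such jets of rank $d-i$, with $i\ge1$, have codimension $d+i(m-1-d+i)\ge m>d$. A generic map avoids both kinds, and part 3 of Theorem III.6 applies. ∎

For a robot with seven degrees of freedom, the count falls from fourteen task coordinates to nine.

The bound $d+1$ cannot be lowered. If $m<d$, every configuration is singular. If $m=d$, the map (16) is a fold. Every smooth map close to it has the local form $(u,\chi)$ with $\chi_{yy}\ne0$ and with $\chi_y=0$ on a hypersurface. After a shift of $y$, it satisfies (15) with $j=2$. With the identity metric and $\Phi=|z|^2$, for instance, (A2) holds on a Whitney neighborhood of this fold, and Lemma IV.1 applies throughout that neighborhood. Hence the threshold in part 1 is optimal for every $d$, and the threshold in part 2 is optimal for $d\le5$.

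## V. Counterexamples

Each example below has an analytic task map with a thin singular set. In each, a conclusion of Section III fails on an open set of initial states once one hypothesis is removed.

### A. A Trap of Corank Two

Let $q=(x,y)\in\mathbb R\times\mathbb C\cong\mathbb R^3$, and take two leaves

$$z_1=x,\qquad z_2=\chi(x,y)=\big(16y(x^2-|y|^2),\ y^3\big)\in\mathbb C^2\cong\mathbb R^4.$$

The derivative of $\chi$ in $y$ is injective unless $q=0$. So $\Sigma=\{0\}$, and $J(0)$ has corank two. Use identity metrics and the forces

$$f_1=-\Phi_1'-3\dot z_1,\qquad f_2=-\nabla\Phi_2-7\dot z_2.$$

The potentials are smooth, proper and bounded below, with $\Phi_1=z_1$ and $\Phi_2=0$ near zero. Assumptions (A1)–(A4) hold, and so do both (T1) and (T2) at the origin. However, $\nabla\Phi_r(0)\ne0$. We show that an open set of trajectories converges to the origin.

Let $E=\frac12|\dot z|^2+x$, with small initial value $E_0>0$. Consider a trajectory while it stays in the cone $|y|<x$. There $0<x\le E\le E_0$.

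By homogeneity, $Jq=(x,3\chi)$. Put $D=x\dot x+3\chi\cdot\dot\chi$. Equation (2) gives

$$\dot E=-3\dot x^2-7|\dot\chi|^2,\qquad\dot D=\dot x^2+3|\dot\chi|^2-x-3x\dot x-21\chi\cdot\dot\chi.$$

Hence $\tilde E=E+2D$ satisfies

$$\tilde E=E+O(E^{3/2}),\qquad\dot{\tilde E}=-2\tilde E+O(\tilde E^{3/2}).$$

For small $E_0$, this first gives $\tilde E(t)\le\tilde E(0)e^{-t}$. Inserting that bound into the error term gives $\tilde E(t)\le\tilde E(0)\exp(-2t+CE_0^{1/2})$. So, for small enough $E_0$,

$$E(t)^7\le2E_0^7e^{-14t}.\tag{17}$$

By rotational symmetry, $J(0,iy)=(0,A\chi)$ with $A=\operatorname{diag}(i,3i)$. Since $A$ is skew, the angular momentum $\Omega=A\chi\cdot\dot\chi$ satisfies $\dot\Omega=-7\Omega$. Also

$$|A\chi|^2=256|y|^2(x^2-|y|^2)^2+9|y|^6.$$

Let $\gamma=(6/7)^6/7$, the maximum of $s^6(1-s)$ on $[0,1]$. On the boundary $|y|=x$ of the cone,

$$\Omega^2\le9x^6\cdot2(E-x)\le18\gamma E^7.\tag{18}$$

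Consider the open set of initial states in the cone with small $E_0$ and $\Omega(0)^2>36\gamma E_0^7$. It is nonempty: the choice $x=6E_0/7$, $|y|=x/2$, with $\dot q$ parallel to $(0,iy)$, gives $\Omega(0)^2\ge72\gamma E_0^7$.

For these states, (17) gives $\Omega^2>18\gamma E^7$. By (18), the trajectory never reaches the side of the cone. It cannot reach the tip in finite time either, because $|\Omega|\le Cx^3$. It is therefore complete, and $|y|<x\le E\to0$.

Finally, $|\Omega|\le Cx^5|\dot q|$ and $x\le Ce^{-2t}$ give $|\dot q|\ge ce^{3t}$. The robot converges to a configuration that is not critical, while its joint velocity grows exponentially.

### B. A Collapsed Circle

Let $\mathcal C=\mathbb R\times S^1$, identified with the punctured plane, and let

$$\psi(x,\theta)=(x\cos\theta,\ x\sin\theta,\ x).\tag{19}$$

The singular set is the circle $x=0$. It has corank one, and its image is a point. Take one leaf with the identity metric, $\Phi=\frac12|z+(0,0,1)|^2$ and $f=-\nabla\Phi-\dot z$. The critical points of $\Phi_r$ have $x=-1/2$.

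The angular momentum $\Omega=x^2\dot\theta$ satisfies $\dot\Omega=-\Omega$ and $|\Omega|\le|x|\,|\dot z|$. If $x(0)>0$ and $\dot\theta(0)\ne0$, the trajectory is therefore complete and stays in $x>0$. By Lemma III.1, it converges to the circle $x=0$, on which $\nabla\Phi_r\ne0$. So the condition on arcs in (T2) cannot be dropped.

### C. An Inertia That Is Not a Hessian

Keep the map (19), and define the orthonormal frame

$$e_r=\tfrac1{\sqrt2}(\cos\theta,\sin\theta,1),\qquad e_\theta=(-\sin\theta,\cos\theta,0),\qquad n=\tfrac1{\sqrt2}(\cos\theta,\sin\theta,-1).$$

The formula $w=v(-\cos\phi\,e_r+\sin\phi\,e_\theta)$, with $v>0$ and $0<\phi<\pi/2$, makes $(v,\theta,\phi)$ coordinates on an open set of velocities $w\in\mathbb R^3$. Put $\tau=\sin\phi\,e_r+\cos\phi\,e_\theta$. Let $0\le\beta(w)\le1$ be smooth and compactly supported in this open set, with $\beta=1$ for $v\in[1/4,2]$ and $\phi\in[\pi/12,\pi/4]$. Define

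$$M(w)=I+\beta\big(8nn^\top-2\tau n^\top-2n\tau^\top\big),\qquad G=2M-I.$$

Then $Mw=w$. On the span of $\tau$ and $n$, the matrix $M-\frac12I$ has positive diagonal and determinant $\frac14+4\beta-4\beta^2>0$. Hence $G\succ0$ and $Gw=w$. By (1), the inertia of $G$ is $M$, and $V=\frac12|w|^2+\Phi$.

Choose $\Phi\ge0$ smooth, proper and zero near the origin, and put $f=-\nabla\Phi-w$. Assumptions (A1)–(A3) hold, and $M$ is smooth, symmetric and positive definite.

Along a trajectory with $w=\dot z$,

$$\frac{d}{dt}\frac wv=\Big(\dot\phi-\frac{\dot\theta}{\sqrt2}\Big)\tau-\frac{\dot\theta\sin\phi}{\sqrt2}\,n.$$

The range of $J$ is spanned by $w$ and $\tau$. For small $x>0$ and $\beta=1$, equation (2) and the definition of $w$ therefore give

$$\dot v=-v,\qquad\dot\phi=\frac{\dot\theta}{\sqrt2}(1-2\sin\phi),\qquad\dot\theta=\frac{v\sin\phi}{x},\qquad\dot x=-\frac{v\cos\phi}{\sqrt2}.$$

The interval $[\pi/12,\pi/4]$ is forward invariant for $\phi$. If $\phi(0)$ lies in its interior, $v(0)$ is close to one and $x(0)>0$ is small, then $x$ reaches zero in finite time and $\dot\theta\to\infty$. So Proposition III.4 fails if the Hessian condition is removed from (A4).

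## VI. Conclusions

Under (A1)–(A4), the CLF analysis of RMPflow extends to task maps that are not immersions. For analytic task maps of rank $d$ somewhere, the size of the set of singular values alone decides whether almost every trajectory is complete. When the singular set is thin and all its points are tame, almost every trajectory approaches the critical set of the combined potential. In the setting of Corollary IV.3, this lowers the number of generic task coordinates that guarantee convergence from $2d$ to $\max\{d+1,\lceil(3d-3)/2\rceil\}$, at the cost of a null set of initial states.

The results give no uniform bound on the joint velocity during a close approach to the singular set, and they do not cover task maps that are singular everywhere. Two questions remain open. We do not know whether the exponent in (T1) can be raised for velocity-dependent metrics. We also do not know whether traps like that of Section V-A can occur for generic maps when $d\ge6$ and $d+1\le m<(3d-3)/2$.
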